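# The Asymptotic Cost of Localizing an Interval with Noisy Containment Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown interval is to be located by asking whether it lies inside chosen windows. Answers are noisy, and several question types with different costs and accuracies are available. Sznitman et al. (2013) proved that a greedy policy is Bayes-optimal when accuracy is measured by posterior entropy. We instead require root mean squared error $\epsilon$ at the endpoints, and let the policy decide when to stop. For every bounded prior density and all noise models with finite Kullback–Leibler divergences, we show that the least expected cost is $(V+o(1))\log(1/\epsilon)$ as $\epsilon\to0$, where $V$ solves a convex program with three constraints. Only one constraint concerns entropy. The other two make the entropy lower bound unattainable for a binary symmetric classifier whose error rate exceeds a threshold of about 2.6%. We also determine the asymptotic cost of the best greedy policy. If it uses the type with the largest capacity per unit cost, it exceeds the optimum by a factor of at most $2/(e-2)\approx2.78$, and this constant is sharp.

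## 1. Introduction

We study the cost of finding both endpoints of a hidden interval from noisy reports on whether it lies inside a window. Sznitman et al. (2013) introduced this model for scanning electron microscopy, where a window is a stretch of tissue, the report comes from a classifier, and slower scans buy more reliable reports. They proved that a greedy policy, using one question type throughout, minimizes a weighted sum of posterior entropy and cost over every horizon.

Low entropy does not by itself give an accurate estimate. A greedy policy may spend all its questions on one endpoint. Even when it treats both alike, entropy barely registers a gross error of tiny probability, while such errors can dominate the mean squared error. It is therefore unclear how far the greedy policy can be improved as a method of localization.

In this paper, we answer this question to first order as the error tends to zero. We assume a bounded prior density, finite divergences, and adaptive stopping. With $L=\log(1/\epsilon)$, we show that any policy with mean squared error at most $\epsilon^2$ must collect, in expectation and up to $o(L)$,

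- $2L$ nats of mutual information,
- $4L$ nats of divergence from questions whose true answer is yes, and
- $6L$ nats of divergence from questions whose true answer is no.

The cheapest way of meeting these three requirements is asymptotically achievable. The last two reflect the geometry of containment. Only a window that contains the target can distinguish it from a larger interval. Only a window that fails to contain it can distinguish it from a smaller one, and such a window tests one endpoint at a time.

Unlike the analysis of Sznitman et al. (2013), ours depends on where the windows are placed. We give a placement rule that is asymptotically best among greedy policies. With the most cost-effective type, it can be improved by a factor approaching $2/(e-2)$ for some noise models, and never by more. An asymptotically optimal policy can always be built from three question types, and sometimes needs all three.

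Sec. 2 reviews earlier work and Sec. 3 defines the problem. Sec. 4 proves the main results, for boxes and general moments. Sec. 5 evaluates them for particular noise models, and Sec. 6 concludes.

## 2. Related Literature

For a point target, probabilistic bisection (Horstein, 1963) is entropy-optimal (Jedynak et al., 2012). The latter paper also notes that joint entropy can be reduced by learning only one coordinate. Exponential error bounds for bisection are given by Burnashev & Zigangirov (1974) and Waeber et al. (2013). Tsiligkaridis et al. (2014, Theorem 4) use entropy to show that $n$ questions of capacity $C$ leave a mean squared error of order at least $e^{-2nC/d}$ in dimension $d$. We call the resulting bound on cost the *entropy bound*. To our knowledge it is the best lower bound previously available for our problem. Chung et al. (2018) reduce squared error by protecting the leading bits of a point target with non-adaptive questions. Chiu & Javidi (2020) and Zhou & Hero (2021) study the probability of missing a prescribed resolution, again for point targets.

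A second line of work concerns variable-length feedback coding. There the rate-distortion bound is tight to first order for long source blocks at fixed distortion (Kostina et al., 2017). Closest to our results is the theory of unequal error protection. Borade et al. (2009) show that a special bit can be protected at capacity with the *red-alert exponent*, the largest divergence from the optimal output law to the output law of one input letter. Nakiboğlu et al. (2013) give the full trade-off for finitely many layers of bits. Their encoder signals every error with the letter of its choice. With containment questions, the direction of the error dictates the letter. Both divergences then matter, and one of them must be paid once for each endpoint.

Our lower bound uses the change-of-measure method of Chernoff (1959). Our policy prescribes the posterior mass of each question, as in posterior matching (Shayevitz & Feder, 2011), and repeats unsuccessful blocks, as in Yamamoto & Itoh (1979).

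## 3. Formulation and Objective

The target is a random vector $X\in[0,1]^d$ with a bounded density $p_0$. A question is a pair $(q,k)$, with $q\in[0,1]^d$ and type $k\in\{1,\dots,K\}$. Its true answer is $Z=\mathbb 1\{X\le q\}$, where the inequality is coordinatewise.

For an interval $[X_1^*,X_2^*]$ and a window $[a,b]$, take $d=2$, $X=(1-X_1^*,X_2^*)$ and $q=(1-a,b)$. This is the model of Sznitman et al. (2013). Rectangles in an image give $d=4$. In each case, increasing a coordinate enlarges the target.

A question of type $k$ costs $W(k)>0$. Given the target and the past, its answer $Y$ has density $f_Z^k$ with respect to some reference measure. Logarithms are natural. We assume that

$$A_k=D(f_1^k\|f_0^k)\quad\text{and}\quad B_k=D(f_0^k\|f_1^k)$$

are positive and finite, as they are for any two distinct Gaussians.

The *mass* of a question is the posterior probability that its true answer is 1. For mass $u$, the answer has density $f_u^k=uf_1^k+(1-u)f_0^k$, and its mutual information with $X$ is

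$$\varphi(u,k)=uD(f_1^k\|f_u^k)+(1-u)D(f_0^k\|f_u^k).$$

This function is continuous and strictly concave in $u$. Its maximum is the capacity $C_k$, attained at a unique $u_k^*\in(0,1)$. Writing $D_z(u,k)=D(f_u^k\|f_z^k)$ and expanding the logarithms gives

$$D_0(u,k)=uA_k-\varphi(u,k),\qquad D_1(u,k)=(1-u)B_k-\varphi(u,k).\tag{1}$$

A policy chooses questions from past answers and private randomness. It stops after $\tau$ questions and returns an estimate $\hat X$. The $n$th question has type $k_n$, mass $u_n$, true answer $Z_n$ and observed answer $Y_n$.

We call a policy *$k$-greedy* if every question has type $k$ and mass $u_k^*$. Its windows and stopping rule are otherwise free. Sznitman et al. (2013, Lemma 4.1 and Theorem 4.2) show that these are the Bayes-optimal questions for entropy plus $\lambda$ times cost when $k$ maximizes $C_k-\lambda W(k)$.

**Objective:** Fix $r\ge1$ and let $\|\cdot\|$ be the maximum norm. We seek the infimum $T(\epsilon)$ of the expected cost $E\sum_{n\le\tau}W(k_n)$ over policies satisfying

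$$E\|\hat X-X\|^r\le\epsilon^r.\tag{2}$$

Let $T_k(\epsilon)$ be the same infimum over $k$-greedy policies. Squared error for an interval is the case $d=r=2$. Changing the norm rescales $\epsilon$ by a bounded factor and affects none of our limits.

## 4. Optimal and Greedy Cost

We first bound the cost of every policy from below. We then give a policy that meets the bound, and compare it with the best greedy policy.

Let $L=\log(1/\epsilon)$. Define $V$ as the minimum of $\sum_kt_kW(k)$ over $t_k\ge0$ and $v_k\in[0,1]$, subject to

$$\sum_kt_k\varphi(v_k,k)\ge d,\qquad\sum_kt_kv_kA_k\ge d+r,\qquad\sum_kt_k(1-v_k)B_k\ge d(1+r).\tag{3}$$

The minimum is attained, and the program is convex in the variables $t_kv_k$ and $t_k(1-v_k)$. Keeping only the first constraint gives the entropy bound $V_{\rm ent}=d\min_kW(k)/C_k$. Finally, let

$$V_k=W(k)\max\left\{\frac d{C_k},\ \frac r{D_0(u_k^*,k)},\ \frac{dr}{D_1(u_k^*,k)}\right\}.\tag{4}$$

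**Lemma 4.1.** *For a policy of finite expected cost satisfying (2), put*

$$\Phi=E\sum_{n\le\tau}\varphi(u_n,k_n),\qquad S_1=E\sum_{n\le\tau}u_nA_{k_n},\qquad S_0=E\sum_{n\le\tau}(1-u_n)B_{k_n}.$$

*Then, as $\epsilon\to0$ and uniformly over such policies,*

$$\Phi\ge(d-o(1))L,\qquad S_1-\Phi\ge(r-o(1))L,\qquad S_0-\Phi\ge(dr-o(1))L.$$

*Proof.* Let $\mathcal T$ be the transcript, including the private randomness, and let $H$ denote differential entropy. The chain rule gives

$$\Phi=I(X;\mathcal T)=H(X)-H(X\mid\mathcal T).$$

These quantities are finite, because $p_0$ is bounded and $E\tau<\infty$. Comparing the posterior with the density proportional to $\exp(-\|x-\hat X\|^r/\epsilon^r)$ and using (2) gives $H(X\mid\mathcal T)\le-dL+O(1)$. This proves the first inequality.

For the other two, fix $\sigma>0$ and draw $U$ uniformly from $[1,2]^d$, independently of everything else. Define one larger decoy and $d$ smaller ones by

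$$\tilde X^0=X+\sigma U,\qquad\tilde X^i=X-\sigma U_ie_i\quad(1\le i\le d).$$

The policy can be run with any $x\in\mathbb R^d$ as its target. Let $P_x$ be the law of the resulting, possibly infinite, transcript, and put $\Delta_i=E\,D(P_X\|P_{\tilde X^i})$.

By the chain rule, $\Delta_i$ is the expected sum, along the real transcript, of the divergences between the answer laws for $X$ and for $\tilde X^i$. The larger decoy can disagree with $X$ only when $Z_n=1$. A smaller decoy $\tilde X^i$ can disagree only when $i$ is the *only* coordinate in which $X$ exceeds $q_n$. Thus at most one smaller decoy disagrees on any question, and

$$\Delta_0\le S_1,\qquad\sum_{i=1}^d\Delta_i\le S_0.\tag{5}$$

Let $P^i$ be the real joint law of $(\tilde X^i,\mathcal T)$. Let $Q^i$ be their joint law when the transcript is instead generated with target $\tilde X^i$. In the latter case, $X$ and the transcript are independent given $\tilde X^i$. The chain rule therefore also gives

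$$\Delta_i=I(X;\mathcal T\mid\tilde X^i)+D(P^i\|Q^i).\tag{6}$$

We bound the two terms separately. For $i\ge1$, the decoy reveals every coordinate of $X$ except the $i$th. Since conditioning reduces entropy,

$$I(X;\mathcal T\mid\tilde X^0)\ge H(X\mid\tilde X^0)-H(X\mid\mathcal T),$$

$$I(X;\mathcal T\mid\tilde X^i)\ge H(X_i\mid\tilde X^i)-H(X_i\mid X_1,\dots,X_{i-1},\mathcal T).$$

The first terms on the right equal $H(X)+d\log\sigma-H(\tilde X^0)$ and $H(X)+\log\sigma-H(\tilde X^i)$. They are finite and do not depend on the policy. Summing the second line over $i$, we get

$$I(X;\mathcal T\mid\tilde X^0)\ge\Phi-O_\sigma(1),\qquad\sum_{i=1}^dI(X;\mathcal T\mid\tilde X^i)\ge\Phi-O_\sigma(1).\tag{7}$$

The density of each decoy is an average of translates of $p_0$. It is at most $\|p_0\|_\infty$ and tends to $p_0$ in $L^1$ as $\sigma\to0$. Given $\gamma>0$, we can therefore choose $\beta>0$, and then $\sigma>0$, so that $P(p_0(\tilde X^i)\ge\beta)\ge1-\gamma$ for every $i$. Consider the event

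$$\mathcal E_i=\{\tau<\infty,\ \|\hat X-\tilde X^i\|\ge\sigma/2,\ p_0(\tilde X^i)\ge\beta\}.$$

Since $\|X-\tilde X^i\|\ge\sigma$, Markov's inequality gives $P^i(\mathcal E_i)\ge1-\gamma-(2\epsilon/\sigma)^r$. On $\{p_0\ge\beta\}$, the decoy density is at most $(\|p_0\|_\infty/\beta)p_0$. Hence (2) also gives

$$Q^i(\mathcal E_i)\le(\|p_0\|_\infty/\beta)(2\epsilon/\sigma)^r.$$

By data processing,

$$D(P^i\|Q^i)\ge P^i(\mathcal E_i)\log\frac1{Q^i(\mathcal E_i)}-\log2\ge(1-\gamma-o(1))rL.$$

Combine this with (5)–(7) and let $\gamma\to0$. □

To match this bound, we maintain a box of high posterior probability and slide one of its faces. A *schedule* is a finite list of pairs $(u,k)$ with $0<u<1$. We cycle through the list, using each entry for $d$ consecutive questions, while the active coordinate $i_n$ cycles through $1,\dots,d$. Bars denote averages over the list, and $\delta$ is the least value of $\min(u,1-u)$ in it. We write $\mu_n$ for the posterior after $n$ answers.

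**Algorithm 1** (a block of $N$ questions). Set $R_0=(0,1]^d$ and $\eta=N^{-2}$. For $n=1,\dots,N$:

1. If $\mu_{n-1}(R_{n-1})\le1-\delta/2$, set $R_n=\emptyset$, ask any question of the scheduled mass and type, and go to line 4.
2. Along each of the $2d$ faces of $R_{n-1}$, remove a slab of $\mu_{n-1}$-probability $\eta$. The slabs may overlap. Call the remaining box $R_n=\prod_i(c_{n,i},g_{n,i}]$.
3. Ask $(q_n,k_n)$, where $q_n$ equals $g_n$ except in coordinate $i_n$. Choose that coordinate in $(c_{n,i_n},g_{n,i_n})$ so that the mass is $u_n$.
4. Update the posterior.

Return the center $\hat X$ of $R_N$, or an arbitrary point if $R_N$ is empty.

For large $N$, line 2 leaves $\mu_{n-1}(R_n)>1-\delta$. As the active face slides across $R_n$, the mass moves continuously from below $\delta$ to above $1-\delta$. Hence line 3 is always possible.

**Lemma 4.2.** *Fix a schedule and $\gamma>0$, and let*

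$$\rho=\min\left\{\frac{\bar\varphi}d,\ \frac{\bar D_0}r,\ \frac{\bar D_1}{dr}\right\}.$$

*With probability $1-o(1)$ as $N\to\infty$, uniformly over all priors with a density on $[0,1]^d$, Algorithm 1 achieves*

$$\int\|x-\hat X\|^r\,d\mu_N(x)\le e^{-r(\rho-\gamma)N}.$$

*Proof.* Let $\mathcal F_n$ be generated by the first $n$ answers. Put $\theta_n=q_{n,i_n}$ and $\ell_n^z=f_z^{k_n}(Y_n)/f_{u_n}^{k_n}(Y_n)$. Both $R_n$ and $q_n$ are $\mathcal F_{n-1}$-measurable. Bayes' rule multiplies the posterior at $x$ by $\ell_n^z$, where $z=\mathbb 1\{x\le q_n\}$.

Given $\mathcal F_{n-1}$, the answer $Y_n$ has the scheduled density $f_{u_n}^{k_n}$. The answers are therefore independent, with laws that do not depend on the prior, and

$$E\ell_n^z=1,\qquad E\log\ell_n^z=-D_z(u_n,k_n).$$

All estimates below are uniform in the prior.

*Step 1: the box keeps the target.* Let $\mathcal B$ be the event that $X$ lies in some removed slab. Then $P(\mathcal B)\le2dN\eta=2d/N$. If line 1 first applies at step $n$, then $P(\mathcal B\mid\mathcal F_{n-1})\ge\delta/2$. By Doob's maximal inequality, this happens for some $n$ with probability at most $4d/(\delta N)$. Thus $P(X\in R_N)=1-O(1/N)$.

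*Step 2: old cuts leave the box.* Fix $s$ and put $i=i_s$. For $n\ge s$, let

$$a_n=\mu_n(R_n\cap\{x_i\le\theta_s\}),\qquad b_n=\mu_n(R_n\cap\{x_i>\theta_s\}).$$

The boxes decrease, so $a_n$ and $b_n$ are supermartingales, and so are their square roots.

Suppose $n>s$ and $i_n=i$. If $\theta_n\ge\theta_s$, every point of the first set answers yes, so $a_n\le a_{n-1}\ell_n^1$. Otherwise every point of the second set answers no, so $b_n\le b_{n-1}\ell_n^0$. Let $\kappa<1$ be the largest value of $E\sqrt{\ell_n^z}=\int(f_z^{k_n}f_{u_n}^{k_n})^{1/2}$ over $z$ and the schedule. By Cauchy–Schwarz,

$$E[(a_nb_n)^{1/4}\mid\mathcal F_{n-1}]\le\sqrt\kappa\,(a_{n-1}b_{n-1})^{1/4}.$$

At the other steps, the same inequality holds without the factor $\sqrt\kappa$.

Let $m=\lceil\sqrt N\rceil$. If $c_{s+m,i}<\theta_s<g_{s+m,i}$, each of the two sets at time $s+m-1$ contains a slab removed at step $s+m$. Then $(a_{s+m-1}b_{s+m-1})^{1/4}\ge\sqrt\eta=1/N$, which has probability at most $N\kappa^{\lfloor(m-1)/d\rfloor/2}$.

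A union bound and Step 1 now give an event $\mathcal G$, of probability $1-o(1)$, on which $X\in R_N$ and

$$\mathbb 1\{x_{i_s}\le\theta_s\}=Z_s\qquad\text{for all }s\le N-m\text{ and }x\in R_{s+m}.\tag{8}$$

*Step 3: the box shrinks.* Put $\xi_n=\log\ell_n^{Z_n}$. Its second moment is bounded, since $\ell_n^z\le1/\delta$. Moreover,

$$E[\xi_n\mid X,\mathcal F_{n-1}]=\varphi(u_n,k_n)+w_n(Z_n-u_n)$$

for bounded deterministic numbers $w_n$. Sums of the martingale differences $\xi_n-E[\xi_n\mid X,\mathcal F_{n-1}]$ are $O_P(\sqrt N)$.

If $n\ge s+m$, then by (8) some $\mathcal F_{n-1}$-measurable bit equals $Z_s$ on $\mathcal G$. Since $E[Z_n-u_n\mid\mathcal F_{n-1}]=0$, it follows that

$$|E(Z_s-u_s)(Z_n-u_n)|\le P(\mathcal G^c).$$

Any fixed partial sum of the terms $w_n(Z_n-u_n)$ therefore has second moment $O(Nm+N^2P(\mathcal G^c))=o(N^2)$. Hence, for each coordinate $i$ and each deterministic $s\le N$,

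$$\sum_{n\le s-m,\ i_n=i}\xi_n=s\bar\varphi/d+o_P(N).$$

Now consider

$$M=\int_0^1\prod_{n\le s-m,\ i_n=i}\ell_n^{\mathbb 1\{y\le\theta_n\}}\,dy.$$

The integrand has mean 1 for each $y$, so $M\le N$ with probability at least $1-1/N$. On $\mathcal G$, by (8), the integrand equals the exponential of the preceding sum throughout the $i$th side of $R_s$. Consequently,

$$\operatorname{diam}R_s\le\exp(-s\bar\varphi/d+o_P(N))\le\exp(-\rho s+o_P(N)).\tag{9}$$

*Step 4: discarded regions fade.* Fix $s\ge1$. Let $O_n=\{x:x\le g_n\}$, taken to be empty when $R_n$ is. For $n\ge s$, put

$$a_n^i=\mu_n(O_n\cap\{x_i\le c_{s,i}\}).$$

This is a supermartingale. When $n>s$ and $i_n=i$, every point of the set answers yes, so $a_n^i\le a_{n-1}^i\ell_n^1$. Thus $a_n^i$, divided by the product of these factors $\ell^1$, is a nonnegative supermartingale starting at a value at most 1. With probability at least $1-d/N$,

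$$a_n^i\le N\prod_{s<j\le n,\ i_j=i}\ell_j^1\qquad\text{for all }i\text{ and all }n\ge s.$$

On $\mathcal G$, a point outside $O_n$ answers no to question $n$ and to every later question. A point outside $R_s$ either lies outside $O_s$, or lies in $O_s$ and has $x_i\le c_{s,i}$ for some $i$. Classifying the latter points by the last $n$ for which they lie in $O_n$ gives

$$\mu_N(R_s^c)\le\prod_{s<j\le N}\ell_j^0+\sum_{i=1}^d\sum_{n=s}^Na_n^i\prod_{n<j\le N}\ell_j^0.$$

The strong law of large numbers controls all these products simultaneously. Uniformly in $n$, each term of the double sum is at most

$$\exp\big(-(n-s)\bar D_1/d-(N-n)\bar D_0+o_P(N)\big).$$

The first product satisfies the same bound with $n=s$. Both $\bar D_1/d$ and $\bar D_0$ are at least $r\rho$, so

$$\mu_N(R_s^c)\le\exp(-r\rho(N-s)+o_P(N)).\tag{10}$$

*Step 5: summing over scales.* Fix an integer $J>\rho/\gamma$ and let $s_j=\lfloor jN/J\rfloor$. On $\mathcal G$, the estimate lies in every box. By (9) and (10),

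$$\int\|x-\hat X\|^r\,d\mu_N\le(\operatorname{diam}R_N)^r+\sum_{j=1}^J(\operatorname{diam}R_{s_{j-1}})^r\mu_N(R_{s_j}^c)\le e^{-r\rho(1-1/J)N+o_P(N)}.$$

This proves the lemma. □

The two lemmas together determine both costs.

**Theorem 4.3.** *Under the assumptions of Sec. 3,*

$$\lim_{\epsilon\to0}\frac{T(\epsilon)}{\log(1/\epsilon)}=V,\qquad\lim_{\epsilon\to0}\frac{T_k(\epsilon)}{\log(1/\epsilon)}=V_k.$$

*Proof.* Given a policy, let $t_kL$ be its expected number of questions of type $k$, and let $t_kv_kL$ be the expected sum of their masses. Lemma 4.1 and the concavity of $\varphi$ show that (3) holds up to $o(1)$. The constraints are homogeneous in $(t_k)$, so the expected cost is at least $(V-o(1))L$.

For a $k$-greedy policy, (1) shows that the three quantities bounded in Lemma 4.1 equal $E\tau$ times $C_k$, $D_0(u_k^*,k)$ and $D_1(u_k^*,k)$. This gives the lower bound $V_k$.

For the upper bounds, fix a schedule and $0<\gamma<\rho$. Run blocks of length $N=\lceil L/(\rho-\gamma)\rceil$, each starting from the current posterior. Stop after the first block whose estimate has posterior expected loss at most $\epsilon^r$. This guarantees (2). Lemma 4.2 is uniform in the starting distribution, so the expected number of blocks is $1+o(1)$. Letting $\gamma\to0$ gives

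$$\limsup_{\epsilon\to0}T(\epsilon)/L\le\bar W/\rho.$$

The schedule with the single entry $(u_k^*,k)$ yields a $k$-greedy policy and has $\bar W/\rho=V_k$.

To reach $V$, take a minimizer of (3) and put $\alpha=d/\sum_kt_k\varphi(v_k,k)\le1$. For each $k$, assign the weights

$$\alpha t_k\ \text{ to }(v_k,k),\qquad(1-\alpha)t_kv_k\ \text{ to }(1,k),\qquad(1-\alpha)t_k(1-v_k)\ \text{ to }(0,k).$$

The weighted sum of $\varphi$ is then exactly $d$. The cost and the left sides of the last two constraints in (3) are unchanged. By (1), the weighted sums of $D_0$ and $D_1$ are at least $r$ and $dr$. After normalizing the weights, we have $\bar W/\rho=V$. By continuity, schedules with rational weights and masses in $(0,1)$ come arbitrarily close to this value. □

Comparing $V_k$ with $V$ requires an inequality valid for every noise model. The bound $u_k^*\ge1/e$ used in its proof is due to Majani & Rumsey (1991). We include a derivation that covers general answer alphabets.

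**Lemma 4.4.** *For every type $k$ and each $z\in\{0,1\}$, we have $D_z(u_k^*,k)\ge(e-2)C_k$.*

*Proof.* Drop the index $k$ and write $u=u^*$. By symmetry, it suffices to treat $z=1$. Let $\psi(s)=s\log s-s+1$ and $c=u/(1-u)$. Write $f_1/f_u=1+y$, so that $f_0/f_u=1-cy$ and $y\le1/c$. Expectations are taken under $f_u$.

The derivative of $\varphi$ is $D(f_1\|f_u)-D(f_0\|f_u)$, and it vanishes at $u^*$. Hence

$$E\psi(1+y)=E\psi(1-cy)=C.$$

By Taylor's formula, $\psi(1+y)=y^2\int_0^1\frac{1-t}{1+ty}\,dt$. The ratio $\psi(1+y)/\psi(1-cy)$ is therefore decreasing in $y$, and is at least its value $\psi(1/u)$ at $y=1/c$. Multiplying by $\psi(1-cy)$ and taking expectations gives $\psi(1/u)\le1=\psi(e)$. Thus $f_1/f_u\le1/u\le e$.

Now let $\omega(s)=s-1-\log s-(e-2)\psi(s)$. We have $\omega(1)=\omega'(1)=\omega(e)=0$ and $\omega''(s)=s^{-2}-(e-2)/s$. On $(0,1/(e-2)]$ the function is convex, hence nonnegative. On $[1/(e-2),e]$ it is concave with nonnegative endpoint values. So $\omega\ge0$ on $(0,e]$, and

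$$D_1-(e-2)C=E\,\omega(f_1/f_u)\ge0.\qquad\square$$

**Theorem 4.5.** *If $k$ maximizes $C_k/W(k)$, then*

$$V_{\rm ent}\le V\le V_k\le\frac r{e-2}\,V_{\rm ent}.$$

*For every $d$ and $r\ge1$, there are models with two types of equal cost in which type 1 is the greedy choice for every $\lambda$, and $V_1/V$ is arbitrarily close to $r/(e-2)$.*

*Proof.* The first two inequalities follow from the definitions and Theorem 4.3. The third follows from (4) and Lemma 4.4.

For sharpness, give both types cost 1. Let type 1 have $f_1^1=\mathrm{Bernoulli}(\zeta)$ and $f_0^1=\mathrm{Bernoulli}(\zeta^2)$. As $\zeta\to0$, we have $B_1/\zeta\to1$, and $\varphi(u,1)/\zeta\to-u\log u$ uniformly in $u$. Therefore $u_1^*\to1/e$ and $C_1\sim\zeta/e$. By (1),

$$D_1(u_1^*,1)\sim(1-2/e)\zeta\sim(e-2)C_1.$$

Fix a binary symmetric channel whose error rate is small enough that its divergence is at least $2(1+r)$ times its capacity. Type 2 answers through this channel with some probability, and otherwise returns a blank. This scales the divergence and the capacity by the same factor. For small $\zeta$, choose the probability so that $C_2=(1-\zeta)C_1$.

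Type 1 is then the greedy choice for every $\lambda$. However, $t_1=0$, $t_2=d/C_2$ and $v_2=1/2$ satisfy (3). Hence

$$\frac{V_1}V\ge\frac{rC_2}{D_1(u_1^*,1)}\longrightarrow\frac r{e-2}.\qquad\square$$

For squared error, the asymptotic gain available over the best greedy policy is thus at most $2/(e-2)$, and no smaller constant holds for all noise models.

## 5. Consequences for Scanning Strategies

We now evaluate the constants in several settings. The numbers below come from (3) and (4), not from imaging experiments.

### 5.1. One Question Type

With one type, greedy is asymptotically optimal exactly when the entropy bound is attainable.

**Corollary 5.1.** *Let $K=1$. If*

$$u^*A\ge(1+r/d)C\quad\text{and}\quad(1-u^*)B\ge(1+r)C,$$

*then $V_{\rm ent}=V=V_1$. Otherwise $V_{\rm ent}<V<V_1$.*

*Proof.* By (1) and (4), the conditions are equivalent to $V_1=V_{\rm ent}$. Suppose they fail. A solution of (3) with cost $V_{\rm ent}$ would need $t=d/C$ and $v=u^*$, which violates a constraint. Thus $V>V_{\rm ent}$.

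At $t=V_1/W$ and $v=u^*$, we have $tC>d$, $tD_0\ge r$ and $tD_1\ge dr$. By (1), all three constraints in (3) hold strictly, so $t$ can be reduced. □

### 5.2. Noisy Channels

Take $d=r=2$ and one type of unit cost. For a binary symmetric classifier with error rate $p<1/2$, put $x=1-2p$. Then

$$A=B=\sum_{j\ge1}\frac{2x^{2j}}{2j-1},\qquad C=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

The ratio of the $j$th coefficients is $4j$, so $A/C$ increases from 4 to infinity with $x$. By Corollary 5.1, the entropy bound is attainable exactly when $A\ge6C$. This holds for $p$ up to a threshold of approximately $0.026$.

Whenever $A=B$, adding the last two constraints of (3) gives $V\ge10/A$. Equality holds, at $v=2/5$, if $\varphi(2/5)\ge A/5$. For Gaussian scores of equal variance with means $\Delta$ standard deviations apart, $A=\Delta^2/2$ and $\varphi(u)\sim u(1-u)\Delta^2/2$ as $\Delta\to0$. Hence $V=20/\Delta^2$ exactly for all small $\Delta$.

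| Noise model | Entropy bound $V_{\rm ent}$ | Optimal $V$ | Best greedy $V_1$ |
|---|---|---|---|
| Binary, $p=0.01$ | 3.14 | 3.14 | 3.14 |
| Binary, $p=0.10$ | 5.43 | 5.69 | 7.83 |
| Binary, $p=0.25$ | 15.3 | 18.2 | 27.8 |
| Gaussian, $\Delta\to0$ | $\sim16/\Delta^2$ | $20/\Delta^2$ | $\sim32/\Delta^2$ |

*Table 1. Expected questions per unit of $\log(1/\epsilon)$ for an interval under squared error.*

In the last row, the construction in Theorem 4.3 has $\alpha\to5/6$. It spends one question in six on a window whose true answer is almost certain. These questions do almost nothing for entropy, but they suppress gross errors.

### 5.3. Several Question Types

One type always suffices for the entropy objective. For estimation error, the corresponding number is three.

**Corollary 5.2.** *Some minimizer of (3) uses at most three types. For $d=r=2$, there is a model with three types in which removing any one strictly increases $V$.*

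*Proof.* Once optimal masses $v_k$ are fixed, (3) is a linear program in $(t_k)$ with three constraints. A basic optimal solution has at most three nonzero entries.

For the example, let type 1 have $f_1^1=\mathrm{Bernoulli}(\zeta)$, $f_0^1=\mathrm{Bernoulli}(2\zeta)$ and cost $C_1$. As $\zeta\to0$,

$$\frac{A_1}\zeta\to1-\log2,\qquad\frac{B_1}\zeta\to2\log2-1,\qquad\frac{\varphi(u,1)}\zeta\to2(1-u)\log2-(2-u)\log(2-u),$$

the last uniformly in $u$. Thus $u_1^*\to2-4/e$ and $C_1/\zeta\to4/e-2\log2$. The ratios $u_1^*A_1/C_1$ and $(1-u_1^*)B_1/C_1$ tend to approximately $1.90$ and $2.14$. Fix $\zeta$ so small that they are below 2 and 3, respectively.

Let type 2 have $f_1^2=\mathcal N(0,w^2)$, $f_0^2=\mathcal N(0,1)$ and cost $w$. Let type 3 have the same cost, with the two densities exchanged. As $w\to\infty$, the ratios $A_2/w$ and $B_3/w$ tend to infinity, while $B_2/w$, $A_3/w$, $C_2/w$ and $C_3/w$ tend to zero. Meeting each constraint with its own type shows that $V\le2+o(1)$.

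In any minimizer, types 2 and 3 therefore supply only $o(1)$ information. This forces $t_1C_1\to2$ and $v_1\to u_1^*$. Type 1 then falls short of each of the last two constraints by a fixed amount. Only type 2 can fill the first shortfall, and only type 3 the second. For large $w$, every minimizer uses all three types. □

### 5.4. Intervals and Points

A point in the plane also has two parameters, but it does not suffer the gap in Table 1 when the windows are rectangles around it. In line 3 of Algorithm 1, we may then ask whether $X\in R_n\cap\{x_{i_n}\le\theta_n\}$.

Steps 1–3 of Lemma 4.2 are unchanged. In Step 4, every point outside $R_s$ now answers no to all later questions, so $\mu_N(R_s^c)\le\prod_{j>s}\ell_j^0$. The greedy schedule thus achieves the constant $W\max\{2/C,\,2/D_0(u^*)\}$ for squared error. For binary symmetric noise, $D_0(u^*)=A/2-C\ge C$, so this equals the entropy bound at every error rate. The extra cost for intervals comes from the form of the questions.

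## 6. Conclusion

For bounded prior densities and noise with finite divergences, we have determined the leading term of the expected cost of localizing an interval by containment questions. The entropy bound can be strictly too small. With suitable windows, a stopping rule and the most cost-effective type, the greedy policy of Sznitman et al. (2013) is asymptotically within a sharp factor $2/(e-2)$ of optimal for squared error. Our lower bound also applies to a fixed number of questions. The matching policy relies on adaptive stopping, and we do not determine the best error exponent at a fixed horizon.

## References

Borade, S., Nakiboğlu, B., and Zheng, L. Unequal error protection: An information-theoretic perspective. *IEEE Transactions on Information Theory*, 55(12), 2009.

Burnashev, M. V. and Zigangirov, K. S. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61, 1974.

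Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

Chiu, S.-E. and Javidi, T. Low complexity sequential search with size-dependent measurement noise. arXiv:2005.07814, 2020.

Chung, H. W., Sadler, B. M., Zheng, L., and Hero, A. O. Unequal error protection querying policies for the noisy 20 questions problem. *IEEE Transactions on Information Theory*, 64(2), 2018.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

Jedynak, B., Frazier, P. I., and Sznitman, R. Twenty questions with noise: Bayes optimal policies for entropy loss. *Journal of Applied Probability*, 49:114–136, 2012.

Kostina, V., Polyanskiy, Y., and Verdú, S. Joint source-channel coding with feedback. *IEEE Transactions on Information Theory*, 63(6), 2017.

Majani, E. E. and Rumsey, H. Two results on binary-input discrete memoryless channels. In *ISIT*, 1991.

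Nakiboğlu, B., Gorantla, S. K., Zheng, L., and Coleman, T. P. Bit-wise unequal error protection for variable-length block codes with feedback. *IEEE Transactions on Information Theory*, 59(3), 2013.

Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57(3), 2011.

Sznitman, R., Lucchi, A., Frazier, P. I., Jedynak, B. M., and Fua, P. An optimal policy for target localization with application to electron microscopy. In *ICML*, 2013.

Tsiligkaridis, T., Sadler, B. M., and Hero, A. O. Collaborative 20 questions for target localization. *IEEE Transactions on Information Theory*, 60(4), 2014.

Waeber, R., Frazier, P. I., and Henderson, S. G. Bisection search with noisy responses. *SIAM Journal on Control and Optimization*, 51(3), 2013.

Yamamoto, H. and Itoh, K. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory*, 25(6), 1979.

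Zhou, L. and Hero, A. O. Achievable resolution limits for the noisy adaptive 20 questions problem. arXiv:2105.00265, 2021.
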